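\documentclass[11pt,a4paper,fleqn]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{booktabs,enumitem,mathtools,amsthm,amssymb,tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ER}{\texorpdfstring{\ensuremath{\exists\mathbb{R}}}{ER}}
\newcommand{\trainNN}{\textnormal{\textsc{Train-F2NN}}}
\newcommand{\ETRINV}{\textnormal{\textsc{ETR-Inv}}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\loss}{loss}

\title{One Gadget Suffices: A Short Proof that Training\\
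Fully Connected Neural Networks is \ER-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertschinger, Hertrich, Jungeblut, Miltzow and Weber [NeurIPS 2023] proved that it is \ER-complete to decide whether a fully connected two-layer ReLU network with two inputs and two outputs can fit a given data set.
We give a short proof of their theorem, including all of its restrictions on the instances.
It uses a single gadget with four neurons, which holds a number~$x$ in one output and $1/(1+x)$ in the other.
Addition and inversion then both become linear conditions, each imposed by an ordinary data point where gadgets cross.
All coordinates are explicit, the number of labels drops from~$13$ to~$8$, and algebraic universality follows in a few lines.
\end{abstract}

\section{Introduction}

To train a neural network is to choose its weights and biases so that it reproduces given data.
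Abrahamsen, Kleist and Miltzow~\cite{AKM} showed that, on specially designed architectures, this is as hard as solving polynomial equations over the reals: the decision problem is \ER-complete.
Bertschinger, Hertrich, Jungeblut, Miltzow and Weber~\cite{BHJMW} removed the need for a special architecture.
Their theorem applies to a fully connected network with two inputs, two outputs and one hidden layer of ReLU neurons.

The proof in~\cite{BHJMW} needs three kinds of gadgets.
The first stores a variable.
The second stores two reciprocal values, one per output.
Connecting these two requires data points that prescribe one output but only bound the other, and the third gadget simulates such points.
Each kind is analyzed once in a cross-section, and once more to show that finitely many data points hold it in place in the plane.

We show that one gadget is enough.
Our hardness proof has three lemmas.
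The first describes the gadget in a cross-section, the second determines all functions that a network can use to fit a family of gadgets, and the third evaluates these functions at a crossing.
The only outside result it uses is the \ER-hardness of \ETRINV~\cite{AAM}, which is also the starting point of~\cite{BHJMW}.

\paragraph{Outline}
Sections~\ref{sec:preliminaries} and~\ref{sec:results} contain the definitions and statements.
Sections~\ref{sec:discussion} and~\ref{sec:related} compare the proof with earlier work, and Section~\ref{sec:ideas} explains it informally.
Membership, hardness and algebraic universality are proved in Sections~\ref{sec:membership}, \ref{sec:hardness} and~\ref{sec:universality}.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Neural Networks}
A \emph{fully connected two-layer neural network} with $p$~inputs, $q$~outputs, $m$~hidden neurons and activation function $\varphi\colon\R\to\R$ \emph{realizes} the function
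\[
    f\colon\R^p\to\R^q,\qquad
    f(\xi)=\sum_{i=1}^m c_i\,\varphi\bigl(\langle w_i,\xi\rangle+d_i\bigr),
\]
where $w_i\in\R^p$ and $c_i\in\R^q$ are the \emph{weights} and $d_i\in\R$ are the \emph{biases}.
The activation function of interest is $\ReLU(t)=\max\{0,t\}$.

\begin{definition}[\cite{BHJMW}]
An instance of \trainNN{} specifies the neurons of such a network, an activation function, a finite set $D\subseteq\Q^p\times\Q^q$ of \emph{data points} $(\xi;y)$ with \emph{labels}~$y$, a \emph{target error} $\gamma\in\Q_{\ge0}$, and a function $\loss\colon\R^q\times\R^q\to\R_{\ge0}$ that vanishes exactly when its arguments agree.
Activation and loss must be computable in polynomial time on a real RAM.
The task is to decide whether some weights and biases achieve $\sum_{(\xi;y)\in D}\loss(f(\xi),y)\le\gamma$.
\end{definition}

For $\gamma=0$ the choice of loss is irrelevant: $f$ has to \emph{fit} every data point, that is, satisfy $f(\xi)=y$.

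\paragraph{Existential Theory of the Reals}
A decision problem is in \ER{} if it has a polynomial-time many-one reduction to the question whether a Boolean combination of polynomial equations and inequalities with integer coefficients has a real solution.
See~\cite{SCM} for a survey.

\section{Results}
\label{sec:results}

We prove the main theorem of~\cite{BHJMW}, with~$8$ labels in place of~$13$.

\begin{theorem}
\label{thm:main}
\trainNN{} is \ER-complete.
Hardness holds for instances that have all of the following properties:
\begin{itemize}[nosep]
    \item two input neurons and two output neurons,
    \item at most $8m$ data points, where $m$ is the number of hidden neurons,
    \item at most $8$ different labels,
    \item target error $\gamma=0$, and
    \item activation function $\ReLU$.
\end{itemize}
\end{theorem}

The same reduction recovers their second theorem, on \emph{algebraic universality}.

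\begin{theorem}
\label{thm:universality}
For every real algebraic number~$\alpha$, some instance with the properties in Theorem~\ref{thm:main} can be fit with weights and biases from~$\Q[\alpha]$, but not with weights and biases from any subfield of~$\R$ that does not contain~$\alpha$.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

\paragraph{What Is Inherited}
The geometric framework is due to Bertschinger et al.~\cite{BHJMW}.
They store numbers as slopes of functions supported on stripes, add them where stripes cross, and obtain a nonlinear relation from a breakpoint shared by the two outputs.
They also hold the stripes in place by data points on three vertical lines together with a tight budget of neurons.
Step~2 in the proof of our Lemma~\ref{lem:rigidity} is their bottom-up induction.
We prove everything that we take from this framework.

\paragraph{What Is Simpler}
The new ingredients are the gadget, the way it is read, and the argument that aligns it in the plane.
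They remove three parts of the original proof.
\begin{itemize}
    \item \emph{The separate inversion gadget.}
    The nonlinearity is built into the gadget that stores variables, at no cost in neurons.
    \item \emph{Weak data points and the lower bound gadget.}
    We read each output at a place where the other output is a known constant, so ordinary labels suffice.
    The range $[\frac12,2]$ also needs no extra device.
    \item \emph{Data lines and the gadget-by-gadget matching of breakpoints.}
    A neuron changes the slope by the same vector on every vertical line.
    This fact alone matches the breakpoints of a gadget and makes the lines through them parallel.
\end{itemize}

\paragraph{Limitations}
Like the original proof, ours needs crossing stripes, so it says nothing about networks with one input.
We have not tried to minimize the number of labels.

\section{Related Work}
\label{sec:related}

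\paragraph{Complexity of Neural Network Training}
The closest work is~\cite{BHJMW}, and we know of no other proof of its main theorem.
For two-layer ReLU networks with one output, Arora, Basu, Mianjy and Mukherjee~\cite{ABMM} give an exact combinatorial training algorithm.
Froese and Hertrich~\cite{FH} show that this case is NP-hard for two inputs, also using stripes fixed along three vertical lines.
Hankala, Hannula, Kontinen and Virtema~\cite{HHKV} extend the construction of~\cite{AKM} to other activation functions.

\paragraph{Expressivity of ReLU Networks}
In a two-layer network, the change of gradient is constant along each line where the function bends.
This fact is well known; see Dereich and Kassing~\cite{DK}.
In~\cite{BHJMW} it serves to classify these lines as convex or concave in each output.
We use the size of the change as well as its sign.

\section{Proof Ideas}
\label{sec:ideas}

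We have to encode variables in $[\frac12,2]$ and constraints $X+Y=Z$ and $X\cdot Y=1$.

\paragraph{Variables}
In a cross-section, the gadget is a pair of tents, one per output; see Figure~\ref{fig:gadget}.
Their right sides are fixed, and each left side can pivot around a data point.
Only four breakpoints are available, so the second tent must start exactly where the first one peaks.
This leaves one parameter~$x$.
The first left side has a slope affine in~$x$, and the second has a slope affine in~$1/(1+x)$.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[x=1.15cm,y=0.33cm]
    \draw[gray] (-2.4,0)--(7.4,0) node[right,black] {$t$};
    \foreach \j in {-2,...,7} \node[below] at (\j,-0.2) {\small $\j$};
    \draw[dotted,thick] (0.5,0)--(0.5,11) (2.5,0)--(2.5,11);
    \draw[red!80!black,thick] (-2,0)--(0.143,0)--(1.6,10.2)--(5,0)--(7,0);
    \draw[blue,very thick,dashed] (-2,0)--(1.6,0)--(2.875,6.375)--(5,0)--(7,0);
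    \foreach \a/\b in {-2/0,-1/0,0/0,1/0,1/6,2/2,2/9,3/6,4/3,5/0,6/0,7/0}
        \fill (\a,\b) circle (1.8pt);
\end{tikzpicture}
\caption{The gadget for $x=1$, with the first output solid and the second dashed. Dots are prescribed values. The gadget is read along the dotted lines.}
\label{fig:gadget}
\end{figure}

\paragraph{Linear Dependencies and Inversion}
Each gadget extends along a line in the plane, and the values of gadgets add up where they cross.
Depending on its position, a data point at a crossing prescribes the sum of the numbers~$x$ or the sum of the numbers~$1/(1+x)$.
The first option gives addition.
The second gives inversion, because clearing denominators shows that, for $x,x'>0$,
\begin{equation}
\label{eq:inversion}
    \frac1{1+x}+\frac1{1+x'}=1 \iff xx'=1.
\end{equation}

\paragraph{Reduction}
Each variable gets a horizontal gadget.
Each constraint gets two diagonal gadgets, which pick up the values of~$X$ and~$Y$ and bring them to a common point.

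\section{\ER-Membership}
\label{sec:membership}

\begin{proposition}
\label{prop:membership}
\trainNN{} is in \ER.
\end{proposition}

\begin{proof}
We repeat the argument of~\cite{AKM}.
By~\cite[Theorem~2]{EHM}, a decision problem is in \ER{} if and only if it has a polynomial-time verifier on the real RAM, where the certificate may contain real numbers.
Take the weights and biases as the certificate.
The verifier evaluates the network at each data point, sums the losses, and compares the sum with~$\gamma$.
\end{proof}

\section{\ER-Hardness}
\label{sec:hardness}

\subsection{Geometry of Two-Layer Neural Networks}

From now on, networks have two inputs and two outputs and use $\ReLU$, so that
\begin{equation}
\label{eq:network}
    f(u,v)=\sum_{i=1}^m c_i\ReLU(a_iu+b_iv+d_i),\qquad c_i\in\R^2.
\end{equation}
Restricting~$f$ to a line gives a continuous piecewise linear function $h\colon\R\to\R^2$.
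The \emph{jump} of such a function at~$\tau$ is its right derivative minus its left derivative, a vector in~$\R^2$.
We call~$\tau$ a \emph{breakpoint} if this vector is nonzero.
If $h$ has breakpoints~$\tau_k$ with jumps~$J_k$, then $h(t)-\sum_kJ_k\ReLU(t-\tau_k)$ has no breakpoint and is therefore affine.
Hence the \emph{second difference} of~$h$ at~$j$ is
\[
    \Delta_j\coloneqq h(j-1)-2h(j)+h(j+1)=\sum_k\max\{0,\,1-|\tau_k-j|\}\,J_k.
\]

\begin{observation}
\label{obs:difference}
$\Delta_j$ is a linear combination, with strictly positive coefficients, of the jumps at the breakpoints in the open interval $(j-1,j+1)$.
\end{observation}

\subsection{Preparing the Reduction}

An instance of \ETRINV{} is a list of constraints of the forms $X=1$, $X+Y=Z$ and $X\cdot Y=1$ in variables $X_1,\dots,X_n$.
A \emph{solution} is a point of $[\frac12,2]^n$ that satisfies all of them.

\begin{theorem}[{\cite[Theorem~7]{AAM}}]
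\label{thm:etrinv}
It is \ER-complete to decide whether an instance of \ETRINV{} has a solution.
\end{theorem}

We replace $X=1$ by $X\cdot X=1$.
We also assume that in each constraint $X+Y=Z$, the variable~$Z$ is distinct from~$X$ and~$Y$, since otherwise there is trivially no solution.
The variables $X$ and~$Y$ may coincide.

\subsection{Gadget and Constraints}

\subsubsection{The Gadget in a Cross-Section}

For $x\in[\frac12,2]$, define the slopes
\begin{equation}
\label{eq:slopes}
    s_1=5+2x\in[6,9],\qquad s_2=2+\frac6{1+x}\in[4,6]
\end{equation}
and the positions
\begin{equation}
\label{eq:positions}
    \tau_1=1-\frac6{s_1},\qquad
    \tau_2=1+\frac3{4+x},\qquad
    \tau_3=2+\frac7{s_2+3},\qquad
    \tau_4=5.
\end{equation}
Then $\tau_1\in[0,\frac13]$, $\tau_2\in[\frac32,\frac53]$ and $\tau_3\in[\frac{25}9,3]$.
The \emph{gadget with value~$x$} is the function
\begin{equation}
\label{eq:gadget}
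    g_x(t)=
    \begin{cases}
        \bigl(6+s_1(t-1),\;0\bigr) & \text{if }\tau_1\le t\le\tau_2,\\
        \bigl(15-3t,\;2+s_2(t-2)\bigr) & \text{if }\tau_2\le t\le\tau_3,\\
        \bigl(15-3t,\;15-3t\bigr) & \text{if }\tau_3\le t\le\tau_4,\\
        (0,0) & \text{otherwise.}
    \end{cases}
\end{equation}
It vanishes outside $[0,5]$.
It is continuous, where at~$\tau_2$ one uses $\tau_2=1+\frac6{s_1+3}=2-\frac2{s_2}$.
Thus $g_x(t)=\sum_{k=1}^4J_k\ReLU(t-\tau_k)$ with the jumps
\begin{equation}
\label{eq:jumps}
    J_1=(s_1,0),\quad J_2=(-s_1-3,\,s_2),\quad J_3=(0,\,-s_2-3),\quad J_4=(3,3).
\end{equation}
At integers~$j$, the values $y_j=g_x(j)$ do not depend on~$x$.
We list them together with their second differences, writing $\mathbf0=(0,0)$.
\begin{center}
\begin{tabular}{ccccccccccc}
    \toprule
    $j$ & $-2$ & $-1$ & $0$ & $1$ & $2$ & $3$ & $4$ & $5$ & $6$ & $7$\\
    \midrule
    $y_j$ & $\mathbf0$ & $\mathbf0$ & $\mathbf0$ & $(6,0)$ & $(9,2)$ & $(6,6)$ & $(3,3)$ & $\mathbf0$ & $\mathbf0$ & $\mathbf0$\\
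    $\Delta_j$ & & $\mathbf0$ & $(6,0)$ & $(-3,2)$ & $(-6,2)$ & $(0,-7)$ & $\mathbf0$ & $(3,3)$ & $\mathbf0$ & \\
    \bottomrule
\end{tabular}
\end{center}

\begin{lemma}
\label{lem:gadget}
Let $h\colon\R\to\R^2$ be continuous and piecewise linear with $h(j)=y_j$ for $j=-2,\dots,7$.
Then $h$ has at least four breakpoints in $(-2,7)$.
If it has exactly four there, then $h=g_x$ on $[-2,7]$ for some $x\in[\frac12,2]$.
\end{lemma}

\begin{proof}
We apply Observation~\ref{obs:difference} repeatedly.
Since $\Delta_0$ and~$\Delta_5$ are nonzero, there is a breakpoint in $(-1,1)$ and one in $(4,6)$.
Since $\Delta_2$ and~$\Delta_3$ are linearly independent, there are two in $(1,4)$.
Suppose that $(-2,7)$ contains no others, and call these four $\tau_1<\tau_2<\tau_3<\tau_4$.
\begin{itemize}[nosep]
    \item A single jump cannot cancel, so $\Delta_{-1}=\Delta_6=\mathbf0$ gives $\tau_1\ge0$ and $\tau_4\le5$.
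    \item As $\Delta_0$ and~$\Delta_1$ are independent, $(-1,2)$ contains two breakpoints, so $\tau_2<2$.
    \item Now only $\tau_3$ can contribute to~$\Delta_3$, and only $\tau_4$ to~$\Delta_5$.
    So $\tau_3>2$, and the jumps at $\tau_3$ and~$\tau_4$ are independent, because $\Delta_3$ and~$\Delta_5$ are.
    \item Therefore $\Delta_4=\mathbf0$ forces both $\tau_3$ and~$\tau_4$ out of $(3,5)$.
\end{itemize}
Altogether, $0\le\tau_1<1<\tau_2<2<\tau_3\le3$ and $\tau_4=5$.

Each of the intervals $[-2,\tau_1]$, $[\tau_3,5]$ and $[5,7]$ contains at least two integers, so on them $h$ is given by~\eqref{eq:gadget}.
The second coordinate of~$h$ vanishes at $\tau_1$ and at~$1$, hence on $[\tau_1,\tau_2]$.
The first coordinate equals $15-3t$ at $2$ and at~$\tau_3$, hence on $[\tau_2,\tau_3]$.
As $h(1)=(6,0)$ and $h(2)=(9,2)$, it follows that $h$ has the form~\eqref{eq:gadget} on $[-2,7]$ for some real numbers $s_1$ and~$s_2$.

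Since $1<\tau_2<2$, we can write $\tau_2=1+\frac3{4+x}$ with $x>-1$.
Continuity at~$\tau_2$ gives the formulas for $s_1$ and~$s_2$ in~\eqref{eq:slopes}, and continuity at $\tau_1$ and~$\tau_3$ gives those in~\eqref{eq:positions}.
Finally, $\tau_1\ge0$ means $s_1\ge6$, that is, $x\ge\frac12$.
Likewise, $\tau_3\le3$ means $s_2\ge4$, that is, $x\le2$.
\end{proof}

\subsubsection{Realizing Gadgets using Data Points}

We identify a non-vertical line with the affine function $v=\ell(u)$ that describes it.
A nonempty finite set~$\calL$ of lines is \emph{admissible} if all slopes are in $\{-1,0,1\}$ and the intercepts~$\ell(0)$ are distinct multiples of~$30$.
Let $D(\calL)$ consist of the $30|\calL|$ data points
\[
    \bigl((u,\ell(u)+j);\,y_j\bigr)
    \qquad\text{for }\ell\in\calL,\quad u\in\{-1,0,1\},\quad j\in\{-2,\dots,7\}.
\]

\begin{lemma}
\label{lem:rigidity}
Let $\calL$ be admissible.
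A function~$f$ is realized by a network with $m=4|\calL|$ hidden neurons and fits $D(\calL)$ if and only if there are values $x_\ell\in[\frac12,2]$ such that
\begin{equation}
\label{eq:sum}
    f(u,v)=\sum_{\ell\in\calL}g_{x_\ell}\bigl(v-\ell(u)\bigr)\qquad\text{for all }(u,v)\in\R^2.
\end{equation}
\end{lemma}

\begin{proof}
The intervals $I_\ell=[\ell(0)-3,\,\ell(0)+8]$ are pairwise disjoint, and $I_\ell$ contains $[\ell(u)-2,\,\ell(u)+7]$ for $u\in\{-1,0,1\}$.
So at the data points of~$\ell$, all summands of~\eqref{eq:sum} for other lines vanish, and the sum fits~$D(\calL)$.
By~\eqref{eq:jumps}, each summand is realized by four neurons.

Conversely, let $f$ be as in~\eqref{eq:network} with $m=4|\calL|$, and suppose that it fits $D(\calL)$.

\smallskip\noindent\emph{Step 1: Counting.}
Let $u\in\{-1,0,1\}$.
By Lemma~\ref{lem:gadget}, the function $f(u,\cdot)$ has at least four breakpoints in each~$I_\ell$.
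Neuron~$i$ causes at most one breakpoint, and none if $b_i=0$.
Hence all $b_i$ are nonzero, the $m$ numbers
\[
    \beta_i(u)=-(a_iu+d_i)/b_i
\]
are distinct and are exactly the breakpoints, and each $I_\ell$ contains exactly four of them.
The jump at $\beta_i(u)$ is $|b_i|c_i$, \emph{which does not depend on~$u$}.

\smallskip\noindent\emph{Step 2: Grouping.}
Say that neuron~$i$ \emph{belongs} to~$\ell$ if $\beta_i(0)\in I_\ell$.
We show by induction, in the order of increasing intercepts, that then also $\beta_i(\pm1)\in I_\ell$.
By the induction hypothesis, the four breakpoints of $f(\pm1,\cdot)$ in any lower interval come from the four neurons of that interval's line.
So $\beta_i(\pm1)\ge\ell(0)-3$.
As $\beta_i$ is affine,
\[
    \beta_i(\pm1)=2\beta_i(0)-\beta_i(\mp1)\le2(\ell(0)+8)-(\ell(0)-3)=\ell(0)+19.
\]
Higher intervals start at $\ell(0)+27$ or later, so $\beta_i(\pm1)\in I_\ell$.

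\smallskip\noindent\emph{Step 3: Aligning.}
Fix~$\ell$.
By Lemma~\ref{lem:gadget}, for each $u\in\{-1,0,1\}$ the function $t\mapsto f(u,\ell(u)+t)$ agrees with a gadget on $[-2,7]$.
By Steps~1 and~2, these three gadgets have the same set of jumps.
Among the jumps~\eqref{eq:jumps}, only $J_1=(5+2x,0)$ has second coordinate zero, so the three gadgets have the same value~$x_\ell$.
The four jumps of~$g_{x_\ell}$ are distinct.
Hence the neuron~$i$ that belongs to~$\ell$ and has jump~$J_k$ satisfies $\beta_i(u)=\ell(u)+\tau_k$ for $u\in\{-1,0,1\}$, and thus for all $u\in\R$.
Its contribution to~$f$ is
\[
    c_i\ReLU\bigl(b_i(v-\beta_i(u))\bigr)=J_k\ReLU\bigl(\pm(v-\ell(u)-\tau_k)\bigr),
\]
where $\pm$ is the sign of~$b_i$.
Since $\ReLU(-t)=\ReLU(t)-t$, the two sides of~\eqref{eq:sum} differ by an affine function.
Both sides fit $D(\calL)$, whose points are not collinear, so this affine function is zero.
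\end{proof}

\subsubsection{Constraints: Copying, Addition and Inversion}

\begin{lemma}
\label{lem:constraints}
Let $\calL$ be admissible, let $f$ be as in~\eqref{eq:sum}, and let $P\in(30\Z)^2$.
In each row of the following table, $f$ fits the data point if and only if the condition holds.
\begin{center}
\upshape
\begin{tabular}{llll}
    \toprule
    name & lines of $\calL$ through $P$ & data point & condition\\
    \midrule
    copy point & two, with values $x,x'$ & $\bigl(P+(0,\frac12);\,(\frac92,0)\bigr)$ & $x+x'=\frac52$\\[3pt]
    addition point & three, with values $x,x',x''$ & $\bigl(P+(0,\frac12);\,(8,0)\bigr)$ & $x+x'+x''=\frac52$\\[3pt]
    inversion point & two, with values $x,x'$ & $\bigl(P+(0,\frac52);\,(15,9)\bigr)$ & $xx'=1$\\
    \bottomrule
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
A line of~$\calL$ that misses~$P$ has vertical distance at least~$30$ from it.
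So for $t\in[0,5]$, the value $f(P+(0,t))$ is the sum of $g_{x_\ell}(t)$ over the lines~$\ell$ through~$P$.
Since $\tau_1<\frac12<\tau_2<\frac52<\tau_3$, we get from~\eqref{eq:gadget} that
\begin{equation}
\label{eq:readings}
    g_x\bigl(\tfrac12\bigr)=\Bigl(\frac72-x,\;0\Bigr),\qquad
    g_x\bigl(\tfrac52\bigr)=\Bigl(\frac{15}2,\;3+\frac3{1+x}\Bigr).
\end{equation}
Summing these gives the first two rows and, by~\eqref{eq:inversion}, the third.
\end{proof}

\subsection{Global Construction}

Let $\Phi$ be an instance of \ETRINV{} with variables $X_1,\dots,X_n$ and $K$~constraints.
We define a set~$\calL$ of $n+2K$ lines; see Figure~\ref{fig:layout}.

\begin{description}
    \item[Variables] The \emph{line of~$X_i$} is the horizontal line $v=30i$.
    \item[Constraints] If the $r$-th constraint is $X+Y=Z$, let $z_r\in\{1,\dots,n\}$ be the index of~$Z$.
    If it is $X\cdot Y=1$, let $z_r=0$.
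    The two \emph{wires} of the constraint are the lines of slopes $+1$ and~$-1$ through $Q_r=(90nr,\,30z_r)$.
    The first wire meets the line of~$X$ in a point~$P_r$, and the second meets the line of~$Y$ in a point~$P_r'$.
\end{description}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[x=0.6cm,y=0.6cm]
    \foreach \k in {1,2,3} \draw (4.5,\k) node[left] {$X_{\k}$}--(22.5,\k);
    \draw[blue] (5.4,-0.6)--(9.6,3.6) (8.4,3.6)--(12.6,-0.6);
    \draw[blue] (17.4,-0.6)--(21.6,3.6) (14.4,3.6)--(18.6,-0.6);
    \foreach \a/\b in {9/3,7/1,10/2,18/0,19/1,15/3} \fill (\a,\b) circle (2pt);
    \node at (9,3.95) {\small $Q_1$};
    \node at (6.6,1.45) {\small $P_1$};
    \node at (10.5,2.45) {\small $P_1'$};
    \node at (18,-0.95) {\small $Q_2$};
    \node at (18.6,1.45) {\small $P_2$};
    \node at (15.5,3.45) {\small $P_2'$};
\end{tikzpicture}
\caption{The lines for $X_1+X_2=X_3$ and $X_1\cdot X_3=1$. The points of $D(\calL)$ lie to the left of the picture.}
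\label{fig:layout}
\end{figure}

The intercepts are the numbers $30i$ and $30(z_r\mp3nr)$.
They are distinct because $0\le z_r\le n$, so $\calL$ is admissible.
The points $P_r$, $P_r'$ and~$Q_r$ lie in $(30\Z)^2$ and in the band $0\le v\le30n$.
Within this band, the wires of constraint~$r$ satisfy $|u-90nr|\le30n$, so wires of different constraints do not meet there.
Moreover, $P_r$ and~$P_r'$ differ from~$Q_r$, since $z_r$ is the index of neither $X$ nor~$Y$.
Thus each of $P_r$ and~$P_r'$ lies on exactly the two lines that define it.
The point~$Q_r$ lies on exactly its two wires and, for an addition, the line of~$Z$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership is Proposition~\ref{prop:membership}.
For hardness, we map~$\Phi$ to the instance with $m=4|\calL|$ hidden neurons, squared loss and $\gamma=0$, whose data are
\begin{itemize}[nosep]
    \item the set $D(\calL)$,
    \item a copy point at each $P_r$ and each $P_r'$, and
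    \item an addition or inversion point at each~$Q_r$, according to the type of constraint~$r$.
\end{itemize}
This takes polynomial time.
There are $30|\calL|+3K\le8m$ data points, and their labels are among
\[
    (0,0),\ (6,0),\ (9,2),\ (6,6),\ (3,3),\ (\tfrac92,0),\ (8,0),\ (15,9).
\]

By Lemma~\ref{lem:rigidity}, fitting $D(\calL)$ amounts to choosing an arbitrary value in $[\frac12,2]$ for each line.
Write the value of the line of~$X_i$ as $\frac52-X_i$, so that $X_i$ also ranges over $[\frac12,2]$.
Now apply Lemma~\ref{lem:constraints} to constraint~$r$.
Its two copy points are fit if and only if its wires have the values $X$ and~$Y$, respectively.
Given this, an addition point at~$Q_r$ is fit if and only if $X+Y+(\frac52-Z)=\frac52$, that is, $X+Y=Z$.
An inversion point at~$Q_r$ is fit if and only if $X\cdot Y=1$.
Hence the network can fit all data points if and only if $\Phi$ has a solution, and Theorem~\ref{thm:etrinv} completes the proof.
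\end{proof}

\section{Algebraic Universality}
\label{sec:universality}

\begin{proof}[Proof of Theorem~\ref{thm:universality}]
By~\cite[Corollary~2]{AM}, some instance~$\Phi$ of \ETRINV{} has a solution over~$\Q[\alpha]$, but none over any field that does not contain~$\alpha$.
It suffices to show, for each field $\F\subseteq\R$, that $\Phi$ has a solution over~$\F$ if and only if the data constructed above can be fit with weights and biases from~$\F$.

A solution over~$\F$ gives values $x_\ell\in\F$.
The positions~\eqref{eq:positions} and the coordinates of the jumps~\eqref{eq:jumps} then lie in~$\F$, so \eqref{eq:sum} is realized with weights and biases from~$\F$.
Conversely, a network with weights and biases from~$\F$ maps $\Q^2$ into~$\F^2$.
If it fits the data, then it encodes a solution $X_1,\dots,X_n$ of~$\Phi$.
By~\eqref{eq:sum} and~\eqref{eq:readings}, we have $f(0,30i+\frac12)=(1+X_i,0)$, so $X_i\in\F$.
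\end{proof}

\begin{thebibliography}{10}

\bibitem{AAM}
M.~Abrahamsen, A.~Adamaszek and T.~Miltzow.
The art gallery problem is \ER-complete.
\emph{Journal of the ACM} 69(1), 2022.
Numbering as in arXiv:1704.06969.

\bibitem{AKM}
M.~Abrahamsen, L.~Kleist and T.~Miltzow.
Training neural networks is \ER-complete.
\emph{NeurIPS}, 2021. arXiv:2102.09798.

\bibitem{AM}
M.~Abrahamsen and T.~Miltzow.
Dynamic toolbox for ETRINV.
arXiv:1912.08674, 2019.

\bibitem{ABMM}
R.~Arora, A.~Basu, P.~Mianjy and A.~Mukherjee.
Understanding deep neural networks with rectified linear units.
\emph{ICLR}, 2018.

\bibitem{BHJMW}
D.~Bertschinger, C.~Hertrich, P.~Jungeblut, T.~Miltzow and S.~Weber.
Training fully connected neural networks is \ER-complete.
\emph{NeurIPS}, 2023. Full version: arXiv:2204.01368.

\bibitem{DK}
S.~Dereich and S.~Kassing.
On minimal representations of shallow ReLU networks.
\emph{Neural Networks} 148, 2022.

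\bibitem{EHM}
J.~Erickson, I.~van der Hoog and T.~Miltzow.
Smoothing the gap between NP and \ER.
\emph{FOCS}, 2020.
Numbering as in arXiv:1912.02278.

\bibitem{FH}
V.~Froese and C.~Hertrich.
Training neural networks is NP-hard in fixed dimension.
\emph{NeurIPS}, 2023. arXiv:2303.17045.

\bibitem{HHKV}
T.~Hankala, M.~Hannula, J.~Kontinen and J.~Virtema.
Complexity of neural network training and ETR: Extensions with effectively continuous functions.
arXiv:2305.11833, 2023.

\bibitem{SCM}
M.~Schaefer, J.~Cardinal and T.~Miltzow.
The existential theory of the reals as a complexity class: A compendium.
arXiv:2407.18006, 2024.

\end{thebibliography}

\end{document}
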